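\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Convergence of ADMM for Linear Quadratic Synchronization of Multi-Agent Systems:\\ An Eigenvector Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the convergence theorem of Wang, Duan, Wang and Chen on linear quadratic synchronization by a proximal alternating direction method of multipliers (ADMM). The setting is theirs: discrete-time linear agents, an undirected connected network, a finite horizon, positive semi-definite error weights, positive definite input weights and exactly solved subproblems. The increments of the algorithm obey a linear recursion. One application of the Cauchy--Schwarz inequality to an eigenvector shows that this recursion is stable on the space spanned by the increments. The inputs and synchronization states therefore converge at a linear rate, and their limit is optimal. No Lyapunov function, Lipschitz estimate, convergent subsequence or previously known saddle point is used. The proximal weight may be any positive definite matrix for each synchronization state and any positive semi-definite matrix for each input, which includes the original parameter range.
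\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization; Synchronization; ADMM; Linear Convergence.
\end{IEEEkeywords}

\section{Introduction}
Synchronization asks a group of agents to reach a common state by communicating with their neighbors \cite{Olfati2007}. When the transient error and the control energy both matter, a linear quadratic cost is a natural measure of performance \cite{Cao2010}. In \cite{Wang2018}, Wang, Duan, Wang and Chen optimize such a cost over the inputs and the common state together. They use a proximal form of the alternating direction method of multipliers (ADMM) \cite{Boyd2011}, in which the network and the agent dynamics are handled in different steps. Their main result \cite[Theorem 1]{Wang2018} is that the iteration converges to an optimal solution if the proximal weights are positive definite and those on the inputs are large enough. A later algorithm with proximal gradient steps is developed in \cite{Wang2022}.

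The difficulty is that the cost couples the two blocks of variables, whereas classical ADMM theory assumes a separable cost. Smooth couplings are studied in \cite{Gao2017}, and the proof in \cite{Wang2018} follows that method. A majorized ADMM, which includes the exact method for quadratic couplings, is analyzed in \cite[Theorem 4.1]{Cui2016}. For convex quadratic couplings, convergence is proved in \cite[Theorem 1]{Chen2019} whenever a Karush--Kuhn--Tucker (KKT) point exists and both subproblems are strongly convex. These last two results are the closest to the present one, and each yields the theorem of \cite{Wang2018} after a change of multiplier (see Remark \ref{r:known}). The convergence proofs in \cite{Wang2018,Cui2016,Chen2019} all construct a Lyapunov function around a KKT point and then examine cluster points.

For quadratic costs, a second line of work treats ADMM as a matrix recursion. This is done for quadratic and linear programs in \cite{Boley2013}, for consensus with a separable cost in \cite{Iutzeler2016}, for enlarged dual steps in \cite{Tao2018}, and for the expected iterates of a randomly permuted method in \cite[Section 3]{Chen2019}. The iteration matrix may have the eigenvalue one, whose multiplicities then call for a separate argument, as in \cite[Lemma 6]{Iutzeler2016}. The underlying tools are classical. Locating eigenvalues through quadratic forms belongs to the theory of the Gauss--Seidel method \cite{Reich1949}, splitting off the fixed directions is standard for singular systems \cite{Keller1965}, and taking real parts to deal with a multiplier is familiar for saddle point matrices \cite{Benzi2005}.

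In this paper, these classical ideas are applied to the increments of the algorithm of \cite{Wang2018}. Under the standing assumptions of that paper, recalled in Section \ref{s:problem}, the contributions are the following.
\begin{enumerate}
\item The convergence theorem is proved in full from a single inequality for an eigenvector. The only background needed is elementary linear algebra and the gradient inequality for a convex quadratic function.
\item Singular weights and nonunique optimal solutions need no separate treatment. On the span of the increments, the eigenvalue one is excluded together with every other eigenvalue of modulus at least one. The existence of an optimal solution comes out as a conclusion.
\item The same argument gives a linear rate. It needs only positive definite proximal weights on the synchronization states and positive semi-definite ones on the inputs.
\end{enumerate}

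Section \ref{s:problem} recalls the problem. Section \ref{s:algorithm} states the algorithm and the theorem and compares the proof with earlier ones. An example is worked out in Section \ref{s:example}, and Section \ref{s:conclusion} concludes. The complete proof is in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $v^*$ is the conjugate transpose of $v$, and $\otimes$ is the Kronecker product. Stacked vectors and block diagonal matrices are written $\col\{\cdot\}$ and $\diag\{\cdot\}$. The relations $X>0$ and $X\ge0$ mean that the real symmetric matrix $X$ is positive definite and positive semi-definite, respectively. Ranges of matrices are taken over $\mathbb{C}$ when complex vectors are involved.

\section{Preliminaries and Problem Formulation}\label{s:problem}
Let $N$ agents evolve from given initial states $x_i(0)$ according to
\begin{equation}\label{e:system}
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\quad i=1,\dots,N,
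\end{equation}
with $x_i(k)\in\mathbb{R}^n$ and $u_i(k)\in\mathbb{R}^m$. The real matrices $A_i$ and $B_i$ are arbitrary. The agents communicate over an undirected connected graph with positive edge weights and Laplacian matrix $\mathcal{L}$. Put
\[
K\triangleq\mathcal{L}\otimes I_n\ge0.
\]
Agent $i$ holds a candidate synchronization state $z_i\in\mathbb{R}^n$. With $Z\triangleq\col\{z_1,\dots,z_N\}$, the candidates agree exactly when $KZ=0$.

Fix a finite horizon $\mathcal{N}$. Write $u_i\triangleq\col\{u_i(0),\dots,u_i(\mathcal{N}-1)\}$, $U\triangleq\col\{u_1,\dots,u_N\}$ and $e_i(k)\triangleq x_i(k)-z_i$. For weights $Q_i\ge0$, $Q_{i\mathcal{N}}\ge0$ and $R_i>0$, the cost is
\begin{equation}\label{e:cost}
J(U,Z)=\sum_{i=1}^N\left\{\sum_{k=0}^{\mathcal{N}-1}\left[e_i^T(k)Q_ie_i(k)+u_i^T(k)R_iu_i(k)\right]+e_i^T(\mathcal{N})Q_{i\mathcal{N}}e_i(\mathcal{N})\right\},
\end{equation}
where the states are determined by $U$ through (\ref{e:system}).

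\begin{problem}[\cite{Wang2018}]\label{p:LQ}
Minimize $J(U,Z)$ over all $U$ and $Z$ such that $KZ=0$.
\end{problem}

\begin{remark}
Singular error weights arise when only outputs are to be synchronized. If all the $Q_i$ and $Q_{i\mathcal{N}}$ have a common null vector, adding it to every $z_i$ changes neither the cost nor the constraint. A convergence proof must therefore allow for nonunique solutions.
\end{remark}

\section{Convergence of the Synchronization Control Algorithm}\label{s:algorithm}
For $\rho>0$ and a multiplier $\Lambda\triangleq\col\{\lambda_1,\dots,\lambda_N\}$, the augmented Lagrangian used in \cite{Wang2018} is
\begin{equation}\label{e:Lagrangian}
L_\rho(U,Z,\Lambda)=J(U,Z)+\Lambda^TKZ+\frac{\rho}{2}Z^TKZ.
\end{equation}
Symmetric proximal weights $G_i\in\mathbb{R}^{n\times n}$ and $H_i\in\mathbb{R}^{m\times m}$ are collected in $G\triangleq\diag\{G_1,\dots,G_N\}$ and $H\triangleq\diag\{I_\mathcal{N}\otimes H_1,\dots,I_\mathcal{N}\otimes H_N\}$.

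\begin{algorithm}[htb]
\caption{Proximal ADMM for Problem \ref{p:LQ} \cite[Algorithm 1]{Wang2018}}\label{a:ADMM}
Choose any $U^0$, $Z^0$ and $\Lambda^0$. For $q=0,1,\dots$, compute
\begin{subequations}\label{e:admm}
\begin{align}
Z^{q+1}&=\arg\min_Z\left\{L_\rho(U^q,Z,\Lambda^q)+\tfrac12(Z-Z^q)^TG(Z-Z^q)\right\},\label{e:admmZ}\\
U^{q+1}&=\arg\min_U\left\{L_\rho(U,Z^{q+1},\Lambda^q)+\tfrac12(U-U^q)^TH(U-U^q)\right\},\label{e:admmU}\\
\Lambda^{q+1}&=\Lambda^q+\rho Z^{q+1}.\label{e:admmL}
\end{align}
\end{subequations}
\end{algorithm}

The main result, proved in the Appendix, reads as follows.

\begin{theorem}\label{t:main}
Let $\mathcal{N}$ be finite, let $\rho>0$, and let $Q_i\ge0$, $Q_{i\mathcal{N}}\ge0$ and $R_i>0$ for all $i$. Assume that
\begin{equation}\label{e:condition}
G_i>0,\quad H_i\ge0,\quad i=1,\dots,N.
\end{equation}
Then Algorithm \ref{a:ADMM} is well defined. For every initialization, there are an optimal solution $(U^\infty,Z^\infty)$ of Problem \ref{p:LQ} and constants $C>0$ and $\theta\in(0,1)$ such that
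\begin{equation}\label{e:rate}
\|U^q-U^\infty\|+\|Z^q-Z^\infty\|\le C\theta^q,\quad q=0,1,\dots.
\end{equation}
\end{theorem}

\begin{remark}\label{r:known}
In \cite[Theorem 1]{Wang2018}, convergence of $(U^q,Z^q)$ to an optimal solution is asserted under
\begin{equation}\label{e:old}
G_i>0,\quad H_i>\left(L_\delta+\frac{L_\delta^2}{2\sigma_{\min}\{R_i\}}\right)I_m.
\end{equation}
Here $L_\delta\ge0$ is a gradient Lipschitz constant and $\sigma_{\min}\{R_i\}$ is the least eigenvalue among $R_1,\dots,R_N$. Since (\ref{e:old}) implies (\ref{e:condition}), that theorem is contained in Theorem \ref{t:main}. The wider parameter range is not claimed as new. With the constraint $K^{1/2}Z=0$ and the multiplier $K^{1/2}\Lambda$, Algorithm \ref{a:ADMM} is a standard two-block proximal ADMM. Its convergence under (\ref{e:condition}) thus also follows from \cite{Cui2016,Chen2019}, once a KKT point is shown to exist. The contribution here is the proof, which uses none of these results.
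\end{remark}

\begin{remark}
The Lyapunov method of \cite{Wang2018,Cui2016,Chen2019} has four stages, which remain when it is specialized to Problem \ref{p:LQ}. A KKT point is fixed; a weighted distance to it is designed and shown to decrease; a cluster point is extracted and shown to be optimal; and convergence is extended to the whole sequence. The proof in the Appendix replaces them with the inequality (\ref{e:key}) and a geometric series. It also avoids the multiplicity argument of the usual spectral method, because the relations (\ref{e:range}), which are read directly from the algorithm, rule out fixed directions. The proof does rely on the iteration being affine. Unlike \cite{Cui2016,Chen2019}, it does not cover added nonsmooth terms or inequality constraints, neither of which occurs in Problem \ref{p:LQ}.
\end{remark}

\section{An Illustrative Example}\label{s:example}
The proof tracks $K\Lambda^q$ instead of $\Lambda^q$ and restricts attention to the span of the increments. The following example explains both choices.

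Take two agents joined by one edge, with $\mathcal{N}=1$, $\rho=1$ and
\[
A_i=G_i=I_2,\quad B_i=x_i(0)=[1,0]^T,\quad Q_i=0,\quad Q_{i\mathcal{N}}=\diag\{\tfrac12,0\},\quad R_i=\tfrac12,\quad H_i=h\ge0.
\]
Start from $u_i^0=0$, $z_i^0=[0,\beta]^T$ and $\lambda_i^0=0$. By symmetry, both agents have the same iterates $u_i^q=w_q$ and $z_i^q=[\alpha_q,\beta_q]^T$. Each has the cost $\frac12(1+w_q-\alpha_q)^2+\frac12w_q^2$, and (\ref{e:admm}) gives
\[
\alpha_{q+1}=\frac{\alpha_q+1+w_q}{2},\qquad\beta_{q+1}=\beta_q,\qquad w_{q+1}=\frac{hw_q+\alpha_{q+1}-1}{h+2}.
\]
The optimal cost is zero, so Theorem \ref{t:main} yields $w_q\to0$ and $z_i^q\to[1,\beta]^T$ for every $h\ge0$. For instance, if $h=0$, then $\alpha_q-1=2w_q=-\frac12(\frac34)^{q-1}$ for $q\ge1$.

First, (\ref{e:admmL}) gives $\lambda_i^q/q\to[1,\beta]^T$. Thus $\Lambda^q$ is unbounded, even under (\ref{e:old}). The boundedness and convergence attributed to $\Lambda^q$ in the appendix of \cite{Wang2018} should therefore be read as statements about $K\Lambda^q$; the statement of the theorem there is unaffected. Second, the equation $\beta_{q+1}=\beta_q$ shows that the iteration matrix still has the eigenvalue one after this substitution. The increments, however, have no $\beta$-component.

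\section{Conclusions}\label{s:conclusion}
The convergence theorem of \cite{Wang2018} for finite-horizon linear quadratic synchronization has been reduced to one eigenvector inequality. For exactly solved subproblems with $G_i>0$ and $H_i\ge0$, this inequality makes the increments decay geometrically. The existence of an optimal solution, the convergence of the inputs and synchronization states, and a linear rate then follow together.

\appendices
\section{Proof of Theorem \ref{t:main}}
\begin{proof}
\emph{Step 1: The iteration is affine.}
Let $W_i=\sqrt2\,\diag\{I_\mathcal{N}\otimes Q_i^{1/2},Q_{i\mathcal{N}}^{1/2}\}$. By (\ref{e:system}), stacking the vectors $W_i\col\{x_i(0),\dots,x_i(\mathcal{N})\}$ over $i$ gives an affine function $SU+c$ of $U$. Stacking the vectors $W_i\col\{z_i,\dots,z_i\}$ gives a linear function $TZ$ of $Z$. Hence
\begin{equation}\label{e:LS}
J(U,Z)=\tfrac12\|SU+c-TZ\|^2+\tfrac12U^TRU,\qquad R\triangleq2\diag\{I_\mathcal{N}\otimes R_1,\dots,I_\mathcal{N}\otimes R_N\}>0.
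\end{equation}
The subproblems (\ref{e:admmZ}) and (\ref{e:admmU}) have the Hessians $G+T^TT+\rho K>0$ and $H+S^TS+R>0$, so they are uniquely solvable. Put $P^q\triangleq K\Lambda^q$. Setting the two gradients to zero and using (\ref{e:admmL}), one obtains
\begin{subequations}\label{e:opt}
\begin{align}
G(Z^{q+1}-Z^q)+T^T(TZ^{q+1}-SU^q-c)+P^{q+1}&=0,\label{e:optZ}\\
H(U^{q+1}-U^q)+S^T(SU^{q+1}+c-TZ^{q+1})+RU^{q+1}&=0,\label{e:optU}\\
P^{q+1}-P^q&=\rho KZ^{q+1}.\label{e:optP}
\end{align}
\end{subequations}
For $\xi^q\triangleq\col\{Z^q,U^q,P^q\}$, these equations say that $\xi^{q+1}=M\xi^q+b$, where $b$ is constant and $M$ is the linear map defined by (\ref{e:opt}) with $c=0$.

The increments $d^q\triangleq\xi^{q+1}-\xi^q$ satisfy $d^{q+1}=Md^q$, so their complex span $\mathcal{D}$ is invariant under $M$. Moreover, every $\col\{z,u,p\}\in\mathcal{D}$ satisfies
\begin{equation}\label{e:range}
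p\in\range K,\qquad Gz\in\range T^T+\range K,
\end{equation}
because each increment does, by $P^q=K\Lambda^q$ and (\ref{e:optZ}).

\emph{Step 2: All eigenvalues of $M$ on $\mathcal{D}$ have modulus less than one.}
Suppose that $v=\col\{z,u,p\}\in\mathcal{D}$ and $Mv=\mu v$ with $|\mu|\ge1$. It must be shown that $v=0$. Put $s=1-1/\mu$. Since $|1-s|\le1$, either $\re s>0$ or $s=0$. In (\ref{e:opt}) with $c=0$, replace $\xi^q$ by $v$ and $\xi^{q+1}$ by $\mu v$, and divide by $\mu$:
\begin{subequations}\label{e:eig}
\begin{align}
sGz+T^T(Tz-\mu^{-1}Su)+p&=0,\label{e:eigZ}\\
sHu+S^T(Su-Tz)+Ru&=0,\label{e:eigU}\\
sp&=\rho Kz.\label{e:eigP}
\end{align}
\end{subequations}
By (\ref{e:range}), $p=Ky$ for some $y$, and then (\ref{e:eigP}) gives $z^*p=(Kz)^*y=\bar s\,y^*Ky/\rho$. Multiply (\ref{e:eigZ}) by $z^*$ and (\ref{e:eigU}) by $u^*$, add, and take real parts. By the Cauchy--Schwarz inequality, each of the cross terms $\mu^{-1}(Tz)^*Su$ and $(Su)^*Tz$ has modulus at most $\|Tz\|\|Su\|$. Therefore
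\begin{equation}\label{e:key}
(\re s)\left(z^*Gz+u^*Hu+\frac{y^*Ky}{\rho}\right)+u^*Ru+\bigl(\|Tz\|-\|Su\|\bigr)^2\le0.
\end{equation}
All three terms are nonnegative, so all vanish. The second gives $u=0$, and the third then gives $Tz=0$. The first gives $z=0$ or $s=0$, and in either case $Kz=0$, in view of (\ref{e:eigP}). Thus $z$ is orthogonal to $\range T^T+\range K$, which contains $Gz$ by (\ref{e:range}). So $z^*Gz=0$, that is, $z=0$. Finally, (\ref{e:eigZ}) gives $p=0$, and hence $v=0$.

\emph{Step 3: The limit exists and is optimal.}
By Step 2, the powers of $M|_\mathcal{D}$ decay geometrically, as is seen from its Jordan form. Hence $\|d^q\|\le C_0\theta^q$ for some $C_0>0$ and $\theta\in(0,1)$; this is trivial if $\mathcal{D}=\{0\}$. Summing the increments shows that $\xi^q$ has a limit $\xi^\infty=\col\{Z^\infty,U^\infty,P^\infty\}$ with $\|\xi^q-\xi^\infty\|\le C_0\theta^q/(1-\theta)$, which gives (\ref{e:rate}). Letting $q\to\infty$ in (\ref{e:opt}) and in $P^q\in\range K$ yields
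\[
KZ^\infty=0,\qquad\nabla_UJ(U^\infty,Z^\infty)=0,\qquad\nabla_ZJ(U^\infty,Z^\infty)=-P^\infty\in\range K.
\]
Since $J$ is convex and $\range K$ is orthogonal to $\ker K$, every $(U,Z)$ with $KZ=0$ satisfies
\[
J(U,Z)\ge J(U^\infty,Z^\infty)-(P^\infty)^T(Z-Z^\infty)=J(U^\infty,Z^\infty).
\]
Thus $(U^\infty,Z^\infty)$ is an optimal solution of Problem \ref{p:LQ}.
\end{proof}

\end{document}
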